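# Non-monotone quasi-Newton methods for set optimization with finite cardinality maps: counterexamples and a short proof of corrected convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshika, Kishor, Ghosh, and Wen state that every limit point of their non-monotone quasi-Newton methods for set optimization is stationary. We show by explicit examples that this statement is false, and we prove two corrected versions by one short argument covering max-type, average-type, and hybrid-type line searches. Both versions assume that the functions are bounded below with Lipschitz Jacobians, and that the Hessian approximations are uniformly bounded and uniformly positive definite. The first keeps the original methods, apart from a corrected max-type reference value. It shows that limit points without ties are stationary if some index is eventually always selected and the step lengths stay away from zero. The second changes the reference values and the selection of indices, and shows that every limit point is stationary with no further hypothesis.

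**Keywords.** Gerstewitz functional; Global convergence; Non-monotone line search; Quasi-Newton method; Set optimization.

**2020 MSC.** 90C53, 90C29, 49J53.

## 1. Introduction

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with non-empty interior. We compare subsets of $\mathbb R^m$ by the lower set less relation, in which $X\preceq^l Y$ means $Y\subseteq X+K$. Our subject is the problem

$$\preceq^l\text{-}\min_{z\in\mathbb R^n}\ \mathscr F(z),\qquad \mathscr F(z):=\{f^1(z),\dots,f^p(z)\}.\tag{SOP}$$

Bouza et al. [2] gave a steepest descent method for (SOP), and Ghosh et al. [3] gave a quasi-Newton method. Both analyses impose a regularity condition on the limit point. Conjugate gradient methods were analyzed without that condition in [4], and non-monotone trust-region methods appear in [5].

In scalar optimization, the max-type line search is due to Grippo et al. [6], the average-type to Zhang and Hager [14], and the hybrid-type used below to Ou and Liu [11]. Mita et al. [10] treated the first two for multiobjective problems. Anshika et al. [1] adapted all three to (SOP).

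The main result [1, Theorem 5.1] asserts that all limit points of the max-type and average-type methods are stationary. Its companion [1, Theorem 5.2] asserts that the optimal values $\Phi_k$ of the direction subproblems tend to zero for the hybrid-type method. **Both statements are false as printed, so we cannot prove them in that form.** The contributions of this paper are as follows.

- We give counterexamples (Section 6). All three methods can cycle through non-stationary points when the selected indices change. Even with fixed indices and strongly convex functions, the iterates can converge to a non-stationary point at which two functions tie.
- We prove the stated conclusions for the methods of [1], with a corrected max-type reference value, when some index is eventually always selected and the step lengths stay away from zero. For stationarity, the limit point must also be free of ties (Theorem 5.1). The condition on step lengths already follows from the hypotheses of [1, Theorem 5.1].
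- We prove the full conclusions, with none of these restrictions, after two changes to the methods (Theorem 5.2).

Both theorems use uniform bounds on the Hessian approximations (Assumption 3.1) and the following assumption.

**Assumption 1.1.** Each $f^i:\mathbb R^n\to\mathbb R^m$ has a Lipschitz continuous Jacobian and is bounded below with respect to $K$.

These conditions come from [1, Theorem 5.1], where they are imposed on the selected functions. Our Theorem 5.1 likewise uses them only for those functions. We keep them for the hybrid-type search in place of the level-set version in [1, Assumption 4.1].

The common argument consists of Lemmas 3.2, 4.1, and 5.1, each proved in a few lines. It replaces the two separate analyses of [1, Section 5] and also covers the max-type search, which the proof there does not address. It needs no continuity of the subproblem value, no boundedness of the directions, and no estimate at a rejected step. It also avoids the backward induction of [6], which remains the route to stationarity in the recent works [7, Proposition 4.1] and [9, Lemma 3.7], where smoothness assumptions are weaker. We replace that induction by a forward estimate that Jia and Wang [7, Proposition 5.1] derived afterwards for their Kurdyka–Łojasiewicz analysis.

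Three further ideas are borrowed. The merit function $h$ comes from [2], and the use of an additive slack for non-monotonicity from Sachs and Sachs [13]. The enlargement of active index sets comes from the work of Pang et al. [12] on difference-of-convex programs.

Sections 2 and 3 fix notation and discuss stationarity. Section 4 describes the methods, and Section 5 proves convergence. Section 6 contains the counterexamples, and Section 7 concludes.

## 2. Notations and Definitions

We put $[p]:=\{1,\dots,p\}$ and write $y\preceq y'$ when $y'-y\in K$. The derivative of $f^i$ at $z$ along $u$ is $\nabla f^i(z)^\top u$. Fix $e\in\operatorname{int}(K)$. The Gerstewitz functional is

$$\Omega(y):=\min\{t\in\mathbb R: y\preceq te\}.$$

**Proposition 2.1.** [8, Section 5.2] *The functional $\Omega$ is sublinear, Lipschitz continuous, and monotone with respect to $\preceq$. Moreover, $\Omega(y+te)=\Omega(y)+t$, and $\Omega(y)\le t$ if and only if $y\preceq te$.*

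In particular, $y\preceq c\|y\|e$ for all $y$, where $c$ is a Lipschitz constant of $\Omega$. Applying this to the Taylor remainder, we obtain from Assumption 1.1 a constant $L>0$ such that

$$f^i(z+v)\preceq f^i(z)+\nabla f^i(z)^\top v+\tfrac L2\|v\|^2e\qquad\text{for all } i,z,v.\tag{2.1}$$

## 3. Optimality Conditions

### 3.1. Partition sets and stationary points

**Definition 3.1.** [1, 2] The *partition set* $P_z$ consists of the sets $A\subseteq[p]$ obtained by choosing, for each minimal element $y$ of $\mathscr F(z)$, exactly one index $i$ with $f^i(z)=y$. For non-empty $A\subseteq[p]$, let

$$\psi_A(z,u):=\max_{i\in A}\Omega\big(\nabla f^i(z)^\top u\big).$$

The point $z$ is *$A$-stationary* if $\psi_A(z,u)\ge0$ for all $u$. It is *stationary* if it is $A$-stationary for every $A\in P_z$.

This is [1, Definition 3.4], with tuples written as sets. In [2] it is called strong stationarity and is shown to be necessary for local weak minimality.

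**Definition 3.2.** A point $z$ is *tie-free* if $\Omega(f^i(z)-f^j(z))\ne0$ whenever $i\neq j$. The *merit function* and the *gap* of a non-empty set $A\subseteq[p]$ are

$$h(z):=\min_{j\in[p]}\Omega(f^j(z)),\qquad \gamma_A(z):=\max_{j\in[p]}\,\min_{i\in A}\,\Omega\big(f^i(z)-f^j(z)\big).$$

For $\delta>0$, the *enlarged partition set* $P^\delta_z$ consists of the non-empty sets $A$ such that $\gamma_A(z)\le\delta$ and $f^i(z)\not\preceq f^j(z)$ for all distinct $i,j\in A$.

By definition of the gap,

$$\text{for each } j\in[p]\text{ there is } i\in A\text{ with }\ f^i(z)\preceq f^j(z)+\gamma_A(z)e.\tag{3.1}$$

Choosing $j$ to attain $h(z)$ and applying $\Omega$ shows that $\gamma_A(z)\ge0$.

**Lemma 3.1.**

(i) *If $A\in P_{\bar z}$, then $\gamma_A(\bar z)=0$ and $A\in P_z^\delta$ for all $z$ near $\bar z$.*

(ii) *If $\bar z$ is tie-free, then $P_{\bar z}$ has one element and $P_z=P_{\bar z}$ for all $z$ near $\bar z$.*

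*Proof.* (i) Every element of the finite set $\mathscr F(\bar z)$ lies above a minimal one, so $\gamma_A(\bar z)=0$. Distinct minimal elements are incomparable. The conditions $\gamma_A(z)<\delta$ and $\Omega(f^i(z)-f^j(z))>0$ are open in $z$.

(ii) Near $\bar z$, the numbers $\Omega(f^i(z)-f^j(z))$, $i\ne j$, keep their non-zero signs. Hence the values $f^i(z)$ remain distinct and keep their order relations. □

### 3.2. Hessian approximation and the direction subproblem

At an iterate $z_k$, let $Q_k^i(u)\in\mathbb R^m$ be the quadratic term of the model of $f^i$, written $u^\top B^i(z_k)u$ in [1].

**Assumption 3.1.** There are constants $0<\mathsf a\le\mathsf b$ such that $\mathsf a\|u\|^2e\preceq Q^i_k(u)\preceq\mathsf b\|u\|^2e$ for all $i,k,u$.

This is the hypothesis $\mathsf aI\le B^i(z_k)\le\mathsf bI$ of [1], with the quadratic term read as the vector $(u^\top B^i(z_k)u)e$. It also covers one matrix per component when $K=\mathbb R^m_+$. The BFGS formula plays no other role in the convergence proofs.

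For non-empty $A\subseteq[p]$, define

$$\xi_k(A,u):=\max_{i\in A}\Omega\big(\nabla f^i(z_k)^\top u+\tfrac12Q_k^i(u)\big).$$

Assumption 3.1 gives

$$\psi_A(z_k,u)+\tfrac{\mathsf a}2\|u\|^2\ \le\ \xi_k(A,u)\ \le\ \psi_A(z_k,u)+\tfrac{\mathsf b}2\|u\|^2.\tag{3.2}$$

Thus the continuous function $\xi_k(A,\cdot)$ is coercive and has a minimizer $u_k(A)$. Set

$$\phi_k(A):=-\xi_k(A,u_k(A))\ge0,\qquad \Delta_k(A):=-\psi_A(z_k,u_k(A)),\qquad \Phi_k:=-\max_{A\in P_{z_k}}\phi_k(A).$$

The number $\Phi_k$ is $\Phi(z_k)$ in the notation of [1]. By (3.2) and the definition of $\psi_A$,

$$\Delta_k(A)\ge\phi_k(A)+\tfrac{\mathsf a}2\|u_k(A)\|^2,\qquad \nabla f^i(z_k)^\top u_k(A)\preceq-\Delta_k(A)e\quad(i\in A).\tag{3.3}$$

**Lemma 3.2.** *Under Assumptions 1.1 and 3.1, if $z_k\to\bar z$ and $\phi_k(A)\to0$ along a common subsequence, then $\bar z$ is $A$-stationary.*

*Proof.* For $v\in\mathbb R^n$ and $\mu>0$, (3.2) gives

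$$-\phi_k(A)\le\xi_k(A,\mu v)\le\mu\,\psi_A(z_k,v)+\tfrac{\mathsf b}2\mu^2\|v\|^2.$$

Pass to the limit along the subsequence, divide by $\mu$, and let $\mu\downarrow0$. □

The same inequality shows that $z_k$ is stationary if $\Phi_k=0$.

## 4. Non-monotone Quasi-Newton Methods

### 4.1. The three line searches

Fix $\beta,\nu\in(0,1)$ and $\sigma\geq0$. Given reference vectors $C^i_k$ and the direction $u=u_k(A)$, let $t_k(A)$ be the largest $t\in\{s,s\nu,s\nu^2,\dots\}$ such that

$$f^i(z_k+tu)\preceq C^i_k+\beta t\,\nabla f^i(z_k)^\top u-\sigma t^2\|u\|^2e\qquad\text{for all }i\in A.\tag{4.1}$$

The max-type and average-type searches use $\sigma=0$ and $s=1$. The hybrid-type search uses $\sigma>0$ and $s=-\Omega(\nabla f^i(z_k)^\top u)/\|u\|^2$ for some $i\in A$, with $s=1$ if $u=0$. By (3.3), $s\ge\min\{1,\mathsf a/2\}$ in all cases. Put

$$D_k(A):=\beta\,t_k(A)\Delta_k(A),\qquad \bar t:=\frac{(1-\beta)\mathsf a}{L+2\sigma},\qquad \tau:=\min\{1,\tfrac{\mathsf a}2,\nu\bar t\},\qquad\Lambda:=\frac{L}{\mathsf a\beta}.$$

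**Lemma 4.1.** *Let Assumptions 1.1 and 3.1 hold, and let $u=u_k(A)$.*

(i) *If $f^i(z_k)\preceq C^i_k$ for all $i\in A$, then $t_k(A)$ exists and $t_k(A)\ge\tau$.*

(ii) *If $t=t_k(A)$ exists, then, for all $i\in A$,*

$$f^i(z_k+tu)\preceq C_k^i-D_k(A)e,\tag{4.2}$$

$$f^i(z_k+tu)\preceq f^i(z_k)+\Lambda D_k(A)e\qquad\text{provided } t\le1.\tag{4.3}$$

*Proof.* (i) For $0<t\le\bar t$, (3.3) gives

$$(1-\beta)t\,\nabla f^i(z_k)^\top u+\big(\tfrac L2+\sigma\big)t^2\|u\|^2e\preceq0.$$

Together with (2.1), this shows that every such $t$ satisfies (4.1). Hence $t_k(A)\ge\min\{s,\nu\bar t\}\ge\tau$.

(ii) Inequality (4.2) follows from (4.1) and (3.3). For (4.3), use (2.1) with $\nabla f^i(z_k)^\top u\preceq0$ and $\frac L2t^2\|u\|^2\le\frac{L}{\mathsf a}t\Delta_k(A)=\Lambda D_k(A)$. □

### 4.2. The methods of Anshika et al.

The methods of [1] choose $A_k\in P_{z_k}$ with $\phi_k(A_k)=|\Phi_k|$. They set $z_{k+1}:=z_k+t_ku_k$, where $u_k:=u_k(A_k)$ and $t_k:=t_k(A_k)$. Since limit points concern infinite sequences, we disregard the stopping tolerance. The reference vectors start from $C_0^i=f^i(z_0)$.

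**Algorithm 1 (max-type).** For a fixed integer $M\ge0$, we allow any vectors with

$$f^i(z_k)\preceq C^i_k,\qquad\Omega(C^i_k)=\max_{0\le l\le\min\{k,M\}}\Omega\big(f^i(z_{k-l})\big).\tag{4.4}$$

One choice is this maximum times $e$. For $K=\mathbb R^m_+$, another is the componentwise maximum of the recent values. Condition (4.4) corrects the formula printed in [1], namely

$$C^i_{k+1}=\max\{w^\top f^i(z_{k-l}) : 0\le l\le\min\{k,M\},\ w\in K^*,\ \|w\|=1\}\,e,\tag{4.5}$$

where $K^*$ is the dual cone. Example 6.3 shows that (4.5) fails even for $p=1$.

**Algorithms 2 and 3 (average-type and hybrid-type).** Here

$$C^i_{k+1}=\theta_kC^i_k+(1-\theta_k)f^i(z_{k+1}),\qquad0\le\theta_k\le\theta_{\max}<1.\tag{4.6}$$

Algorithm 3 prescribes $\theta_k$ directly. Algorithm 2 takes $\theta_k=1-1/q_{k+1}$, where $q_0=1$, $q_{k+1}=\eta_kq_k+1$, and $0\le\eta_{\min}\le\eta_k\le\eta_{\max}<1$. By induction $q_k\le1/(1-\eta_{\max})$, so (4.6) holds with $\theta_{\max}=\eta_{\max}$.

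### 4.3. A modified method

The next method makes two changes. All indices share one scalar slack, and nearly minimal index sets may be selected at a price proportional to their gap.

**Algorithm 4.**

**Step 1 (Initialization).** Choose $z_0$, $\delta>0$, and one of the three line searches. Set $r_0:=h(z_0)$ and $k:=0$.

**Step 2 (Reference vectors).** Stop if $\Phi_k=0$. Otherwise, set $C^i_k:=f^i(z_k)+(r_k-h(z_k))e$ for all $i\in[p]$.

**Step 3 (Selection).** Choose $A_k$ maximizing $D_k(A)-2\gamma_A(z_k)$ over $A\in P^\delta_{z_k}$. Set $u_k:=u_k(A_k)$ and $z_{k+1}:=z_k+t_k(A_k)u_k$.

**Step 4 (Update).** For the max-type search, set

$$r_{k+1}:=\max_{0\le l\le\min\{k+1,M\}}h(z_{k+1-l}).$$

For the other two, set $r_{k+1}:=\theta_kr_k+(1-\theta_k)h(z_{k+1})$, with $\theta_k$ as in (4.6). Update the Hessian approximations, increase $k$ by one, and go to Step 2.

Step 3 costs one subproblem and one line search for each member of $P^\delta_{z_k}$. This family can be large when many values nearly tie.

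## 5. Convergence Analysis

All the non-monotonicity is handled by one lemma on real sequences. Case (a) is the telescoping argument of [14], and case (b) is a scalar form of the estimate in [7, Proposition 5.1].

**Lemma 5.1.** *Let $\{h_k\}$, $\{r_k\}$, and $\{d_k\}$ be real sequences, with $\{r_k\}$ bounded below and $d_k\ge0$. Suppose that $h_{k+1}\le r_k-d_k$ for all large $k$. Then $\sum_kd_k<\infty$ if either of the following holds for all large $k$:*

(a) *$r_{k+1}\le\theta_kr_k+(1-\theta_k)h_{k+1}$, where $0\le\theta_k\le\theta_{\max}<1$;*

(b) *$r_k=\max_{0\le l\le M}h_{k-l}$ and $h_{k+1}\le h_k+cd_k$, where $c\ge0$ is a constant.*

*Proof.* In case (a), $(1-\theta_{\max})d_k\le r_k-r_{k+1}$, and the sum telescopes.

In case (b), $\{r_k\}$ is eventually non-increasing because $h_{k+1}\le r_k$. Fix a large $k$. For $l\ge k$ we have $d_l\le r_k-h_{l+1}$, and therefore

$$r_k-h_l\le r_k-h_{l+1}+cd_l\le(1+c)(r_k-h_{l+1}).$$

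Iterating gives $d_k\le r_k-h_{k+1}\le(1+c)^j(r_k-h_{k+1+j})$ for all $j\ge0$. Choose $j\in\{0,\dots,M\}$ with $h_{k+1+j}=r_{k+M+1}$. Then

$$d_k\le(1+c)^M(r_k-r_{k+M+1}),$$

and the sum telescopes again. □

### 5.1. Convergence analysis of Algorithms 1, 2, and 3

**Theorem 5.1.** *Let Assumptions 1.1 and 3.1 hold. Let $\{z_k\}$ be an infinite sequence generated by Algorithm 1 with (4.4), by Algorithm 2, or by Algorithm 3. Suppose that*

$$\text{some index } i_0 \text{ belongs to } A_k \text{ for all large } k,\quad\text{and}\quad \inf_kt_k>0.\tag{H}$$

*Then:*

(i) *$\sum_k\big(|\Phi_k|+\|u_k\|^2\big)<\infty$;*

(ii) *if $z_k\to\bar z$ along a subsequence on which $A_k=A$, then $\bar z$ is $A$-stationary;*

(iii) *every tie-free limit point of $\{z_k\}$ is stationary.*

*Condition (H) holds whenever $A_k$ is eventually constant.*

*Proof.* Put $h_k:=\Omega(f^{i_0}(z_k))$, $r_k:=\Omega(C_k^{i_0})$, and $d_k:=D_k(A_k)$. Any lower bound of $f^{i_0}$ also bounds $C^{i_0}_k$, so $\{r_k\}$ is bounded below. By (4.2), $h_{k+1}\le r_k-d_k$ for large $k$.

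Under (4.6), sublinearity of $\Omega$ gives case (a) of Lemma 5.1. Under (4.4), inequality (4.3) gives case (b) with $c=\Lambda$. Hence $\sum_k d_k<\infty$. By (3.3),

$$d_k\ge\beta t_k\big(|\Phi_k|+\tfrac{\mathsf a}2\|u_k\|^2\big),$$

which proves (i). Lemma 3.2 then gives (ii), and Lemma 3.1(ii) gives (iii).

Finally, suppose that $A_k=A$ for all large $k$. Then $f^i(z_{k+1})\preceq C^i_{k+1}$ for $i\in A$ and large $k$. This is part of (4.4), and under (4.6) it follows from $f^i(z_{k+1})\preceq C_k^i$. Lemma 4.1(i) gives $t_k\ge\tau$ for large $k$, so (H) holds. □

**Remark 5.1.** The hypotheses of [1, Theorem 5.1] include, for all $i\in A_k$ and some constants $c_1,\tilde L>0$,

$$\|\nabla f^i(z_k)^\top u_k\|>c_1\|u_k\|^2,\qquad t_k\ge\min\Big\{\nu,\ \frac{2\nu(1-\beta)\|\nabla f^i(z_k)^\top u_k\|}{\tilde L\|u_k\|^2}\Big\}.\tag{5.1}$$

These imply $\inf_kt_k>0$. So, apart from (4.4), we have added only the persistent index and the absence of ties. Neither can be omitted, by Examples 6.1 and 6.2. If every point is tie-free, as it is for $p=1$, then $P_z$ is a constant singleton by Lemma 3.1(ii), and all limit points are stationary.

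### 5.2. Convergence analysis of Algorithm 4

**Theorem 5.2.** *Under Assumptions 1.1 and 3.1, Algorithm 4 is well defined for each of the three line searches. Either it stops at a stationary point, or $\sum_k\big(|\Phi_k|+\|u_k\|^2\big)<\infty$ and every limit point of $\{z_k\}$ is stationary.*

*Proof.* Put $h_k:=h(z_k)$. Suppose that $r_k\ge h_k$, which is true for $k=0$. By Lemma 4.1(i), all the steps $t_k(A)$ exist and are at least $\tau$.

The family $P^\delta_{z_k}$ contains the members of $P_{z_k}$, which have gap zero. Hence the maximum in Step 3 is non-negative, that is,

$$\gamma_{A_k}(z_k)\le d_k:=\tfrac12D_k(A_k).$$

Given $j\in[p]$, use (3.1) to choose $i\in A_k$ with $f^i(z_k)\preceq f^j(z_k)+d_ke$. Then (4.2) gives

$$f^i(z_{k+1})\preceq f^j(z_k)+(r_k-h_k-d_k)e.\tag{5.2}$$

Take $j$ attaining $h_k$ and apply $\Omega$ to get $h_{k+1}\le r_k-d_k$. Step 4 now gives $r_{k+1}\ge h_{k+1}$. By induction, the method is well defined and $r_k\ge\inf h>-\infty$.

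If the method stops, then $\Phi_k=0$ and $z_k$ is stationary. Suppose that it does not stop. The average-type and hybrid-type searches fall under case (a) of Lemma 5.1. For the max-type search, (4.3) with the same $i$ and $j$ gives $h_{k+1}\le h_k+(1+2\Lambda)d_k$, which is case (b). Thus $\sum_kd_k<\infty$, and $\sum_k\|u_k\|^2<\infty$ by (3.3).

By (3.3) and Step 3,

$$\beta\tau\,\phi_k(A)\le D_k(A)\le2d_k+2\gamma_A(z_k)\qquad\text{for all }A\in P^\delta_{z_k}.\tag{5.3}$$

Taking $A\in P_{z_k}$ shows that $\sum_k|\Phi_k|<\infty$.

Now let $z_k\to\bar z$ along a subsequence, and let $A\in P_{\bar z}$ be arbitrary. By Lemma 3.1(i), along this subsequence (5.3) eventually applies to $A$, and $\gamma_A(z_k)\to0$. Hence $\phi_k(A)\to0$ along it, and $\bar z$ is $A$-stationary by Lemma 3.2. □

**Remark 5.2.** Inequality (5.2) says that $\mathscr F(z_{k+1})\preceq^l\mathscr F(z_k)+(r_k-h_k-d_k)e$. Thus Algorithm 4 decreases the whole set, up to the slack $r_k-h_k$.

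## 6. Counterexamples

We run the methods of [1] with their BFGS updates. In each example $n=1$, so the update for a scalar component $g$ is

$$B_{k+1}=\frac{g'(z_{k+1})-g'(z_k)}{z_{k+1}-z_k}.$$

In each example the functions are smooth, Assumptions 1.1 and 3.1 hold, and all iterates are non-stationary. Moreover $t_k=1$ for all $k$, and (5.1) holds with $c_1=\frac12$. Hence all hypotheses of [1, Theorem 5.1] are met.

**Example 6.1 (changing indices).** Let $m=1$, $K=\mathbb R_+$, $e=1$, and $p=3$. Consider any of the following:

- Algorithm 1 with $M\ge1$, using (4.4) or (4.5);
- Algorithm 2 with $\eta_{\min}>0$, so that $\theta_k\ge\eta_{\min}/(1+\eta_{\min})$;
- Algorithm 3 with $\inf_k\theta_k>0$.

Put $\kappa:=1$ in the first case and $\kappa:=(1-\theta_{\max})\inf_k\theta_k$ in the others. If $k\geq1$ and $f^i(z_0),\dots,f^i(z_k)\ge0$, the update rules give

$$C_k^i\ge\kappa f^i(z_{k-1}).\tag{6.1}$$

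Let $H:=(5+4\sigma)/\kappa$, and write $1^+=2$, $2^+=3$, $3^+=1$. Define

$$f^i(z):=\tfrac12(z-i^+)^2+\chi^i(z),$$

where $\chi^i$ is smooth, compactly supported, and constant near each of the points $0,1,2,3$. Choose these four constants so that

$$f^i(0)=H+i,\qquad f^i(i)=0,\qquad f^i(i^+)=1,\qquad f^i(i^{++})=H.$$

Start from $z_0=0$ with $B^i_0=1$. On $\{0,1,2,3\}$ we have $(f^i)'(z)=z-i^+$, so $B_k^i=1$ as long as the iterates stay in this set.

The selected index is $i=1$ at $z_0$, and $i=z_k$ when $z_k\in\{1,2,3\}$. Thus $u_k=i^+-z_k$, $|u_k|\in\{1,2\}$, and $s=1$. For $t=1$, the test (4.1) reads

$$1\le C^i_k-(\beta+\sigma)u_k^2,$$

which holds whenever $C^i_k\ge5+4\sigma$. This bound is true for $k=0$. For $k\ge1$, the previous iterate is $0$ or $i^{++}$, so (6.1) gives $C^i_k\ge\kappa H=5+4\sigma$. By induction, the iterates are

$$0,\ 2,\ 3,\ 1,\ 2,\ 3,\ 1,\ \dots$$

Each limit point $i$ is tie-free. It is not stationary, because $(f^i)'(i)\ne0$. Also $\Phi_k=-u_k^2/2\le-\frac12$ for all $k$.

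This refutes both [1, Theorem 5.1] and [1, Theorem 5.2]. The proofs there sum decreases of $C_k^i$ over $k$, as in [1, (5.8)–(5.9)]. However, $C_k^i$ can grow while $i$ is not selected.

**Example 6.2 (a tie in the limit).** Let $m=1$, $K=\mathbb R_+$, $e=1$, and $p=2$. Take the strongly convex functions

$$f^1(z)=g(z):=z^2+\cos z,\qquad f^2(z):=g(z)+z.$$

Run Algorithm 1, in either form, or Algorithm 2, with $\beta\le\frac12$, $z_0=1$, and $B_0^1=B_0^2=3$. The two functions then have the same approximation $B_k$ at every iteration. We show by induction that

$$0<z_k\le(2/3)^k,\qquad g''(z_k)\le B_k\le3,\qquad g(z_k)\le g(z_l)\quad(l\le k).$$

These hold for $k=0$. Assume them for $k$. Since $z_k>0$, we have $A_k=\{1\}$ and $u_k=-g'(z_k)/B_k$. The function $g''=2-\cos z$ is at least $1$ and is strictly increasing on $[0,1]$. Hence $z_k\le g'(z_k)<z_kB_k$, which gives $0<z_k+u_k\le\frac23z_k$.

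By the induction hypothesis $C^1_k\ge g(z_k)$, so Taylor's theorem gives

$$g(z_k+u_k)\le g(z_k)+g'(z_k)u_k+\tfrac12B_ku_k^2=g(z_k)+\tfrac12g'(z_k)u_k\le C^1_k+\beta g'(z_k)u_k.$$

Thus $t_k=1$ and $g$ decreases. Finally, $B_{k+1}$ is the mean of $g''$ on $[z_{k+1},z_k]$, which completes the induction.

Therefore $z_k\to0$. But $f^1(0)=f^2(0)$ and $(f^2)'(0)=1$, so $\{2\}\in P_0$ and the limit is not stationary. The step leading to [1, (5.12)] needs upper semicontinuity of $\Phi$, which fails here. The same obstruction motivates the enlarged active sets of [12].

**Example 6.3 (the printed max-type reference).** Let $p=1$, $K=\mathbb R_+^2$, $e=(1,1)^\top$, and $f^1=(g,g)^\top$. Put $\rho:=\sqrt5-2$, so that $\rho^2+4\rho=1$. Choose a smooth, even, positive function $g$, with $g''$ between two positive constants, such that

$$g'(\rho)=\tfrac12(1+\rho),\qquad g'(1)=1.$$

Start from $z_0=1$ and $B_0=1/(1-\rho)$. Unit steps give

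$$z_1=\rho,\qquad B_1=\tfrac12,\qquad z_2=-1,\qquad B_2=\frac{3+\rho}{2(1+\rho)}=B_0.$$

By symmetry, they produce the cycle $1,\rho,-1,-\rho$ of non-stationary points.

For $\beta\le\frac12$, the first unit step is accepted because $g(1)-g(\rho)\ge\frac12(1-\rho)$. For $k\ge1$, formula (4.5) makes each component of $C^1_k$ equal to $\sqrt2$ times a previous value of $g$. After adding a large constant to $g$, all later unit steps are therefore accepted as well.

## 7. Conclusion

The convergence theorems of [1] fail as stated because of changing indices, ties at the limit, and the form of the max-type reference value. Under Assumptions 1.1 and 3.1, one step-length estimate and one scalar lemma give corrected results for all three line searches.

For the original methods, with (4.4) in the max-type case, tie-free limit points are stationary under condition (H). For Algorithm 4, every limit point is stationary. As in [1], the bounds on the Hessian approximations are assumed rather than derived from the BFGS update. We have not studied the numerical performance of Algorithm 4.
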